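# Which Failures Can Optimal Frequency Control Survive? A Necessary and Sufficient Condition for Exponential Convergence in Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parandehgheibi, Turitsyn and Modiano showed that line flow measurements can keep distributed frequency control optimal after one communication link fails. We determine exactly which permanent failures of links, flow meters and controllers can be tolerated. We assume a lossless grid with strongly increasing line flows, a class of strongly convex costs, and exact measurements; this includes their linear model with quadratic costs. Call two controllers adjacent if both can determine the frequency of some common node. We prove that a deterministic scheme can reach the optimal dispatch and the nominal frequency exponentially fast, for every exponentially convergent load, if and only if this graph is connected.

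Next, we show that a single low-gain scheme, given consistent initial values, works for every tolerable failure pattern without knowing the pattern. It signals through the grid with vanishing tones whose phases need not be synchronized. As a consequence, a fully metered κ-connected grid tolerates the loss of all communication links together with any 2κ−1 controllers, and this number is sharp. The scheme also works with sinusoidal flows as long as the line angles stay within a fixed bound below π/2.

## I. Introduction

Frequency control in a power grid has three tasks.

1. **Primary control** arrests the frequency deviation caused by a power imbalance.
2. **Secondary control** returns the frequency to its nominal value.
3. **Economic dispatch** divides the required power among the adjustable units at least cost.

The first task is local. The other two can be carried out together by integral controllers that average their marginal costs over a communication network [2], [3]. It is then natural to ask how much of this infrastructure can be lost before optimality is lost.

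One line of work weakens the requirements on the network. In [4], the authors allow delays and changing topologies. In [5], the authors prove exponential convergence under outages of limited duration. In [6], low-gain stability is proved for general plant models and convex costs, provided that one controller can reach all the others through directed links.

A second line of work removes communication and accepts an error. In [7], decentralized integral control restores the frequency, with an excess cost bounded in proportion to the gain. In [8], leaky integrators equalize the marginal costs but leave a frequency offset. Units can also signal through the grid itself, as in power talk for DC microgrids [9] and small-signal injection for inverters [10]. Signaling through a plant is an old idea in decentralized control [11].

The closest work is [1]. There, the two ends of a failed link infer each other's frequency from the flow on the line between them. With a controller at every node, linear flows, quadratic costs and a suitable initialization, the authors prove optimality of the equilibrium after any *single* link failure, and give sufficient conditions for stability. Their extension to several failures is not optimal in general. To our knowledge, no earlier work identifies the failure patterns that defeat every controller.

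In this paper, we give a necessary and sufficient condition for exponentially fast optimal control, for the lossless model with exact measurements described in Section II. The condition is connectivity of the *witness graph*, in which two controllers are adjacent if they observe a common node. That node need not have a controller. The result covers any combination of permanent link, meter and controller failures, including links that fail in one direction. Sufficiency is proved with one explicit low-gain scheme, initialized consistently. Necessity holds for all deterministic causal schemes, even those with a common clock and full knowledge of the model.

Several ingredients come from earlier work. We take from [1] the use of flows to infer frequencies and the use of consistently initialized auxiliary variables. The price update, and the separation of price disagreement from the common price error, follow [6]. Our senders run a copy of the receiver and transmit only the current error, as in delta modulation and [12], using standard noncoherent two-tone detection. The impossibility proof splices two executions, in the manner of [13].

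Section II gives the model, and Section III states the main theorem. Section IV presents the control scheme. Section V proves necessity and derives the tolerable failure patterns. Section VI treats discrete-time messages, and Section VII concludes. The stability proof is in the appendices.

## II. System Model

### A. Power Grid and Costs

The grid is a connected graph on $n$ nodes, and $l\sim j$ means that a line joins $l$ and $j$. Node $j$ has phase $\theta_j$, frequency deviation $\omega_j$, inertia $M_j$, droop coefficient $D_j$, unadjustable power $p_j$ and adjustable power $u_j$. The dynamics are

$$
\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-\sum_{l\sim j}f_{jl},\qquad f_{jl}=h_{jl}(\theta_j-\theta_l). \tag{1}
$$

We call $p(t)$ the *load*. It is bounded, measurable and unknown to the controllers.

Let $\mathcal A\ne\emptyset$ be the set of *active* nodes, those with a working controller. Elsewhere $u_j=0$, and the frozen output of a failed controller is counted in $p_j$. For a steady-state load $p^*$, the optimal dispatch $u^*$ solves

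$$
\min\sum_{i\in\mathcal A}J_i(u_i)\quad\text{subject to}\quad\sum_{i\in\mathcal A}u_i+\sum_jp_j^*=0. \tag{2}
$$

Each $J_i$ is closed, proper and strongly convex, and may be infinite outside a capacity interval. The supply of unit $i$ at price $\lambda$ is the nondecreasing function $g_i(\lambda)=\arg\min_v\{J_i(v)-\lambda v\}$. Put $g_j=0$ for inactive $j$, and let $G=\sum_jg_j$.

We make the following assumptions, for some $\Gamma\ge1$.

- **(A1)** The functions $h_{jl}=h_{lj}$ are odd and continuously differentiable. The quantities $M_j$, $D_j$ and $h'_{jl}$ lie in $[1/\Gamma,\Gamma]$.
- **(A2)** Each $g_i$ is $\Gamma$-Lipschitz, and $G(\lambda)-G(\lambda')\ge(\lambda-\lambda')/\Gamma$ whenever $\lambda\ge\lambda'$.
- **(A3)** On some nonempty open interval $\Lambda$, every $g_i$ with $i\in\mathcal A$ is strictly increasing.

The model of [1], with $h_{jl}(\eta)=B_{jl}\eta$ and $J_i(v)=C_iv^2/2$, satisfies all three. The lower bound in (A2) holds, for example, if one active unit has an unconstrained quadratic cost. Assumption (A3) is used only for necessity.

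By (A2), a unique price $\lambda^*$ satisfies $G(\lambda^*)=-\sum_jp_j^*$. The solution of (2) is $u^*=g(\lambda^*)$.

### B. Measurements and Failures

Active controller $i$ measures $\omega_i$ and the flow on each incident line on which it has a working meter. It knows $h_{ik}$ for these lines, so, as in [1], it can compute

$$
\omega_k=\omega_i-\tfrac{d}{dt}h_{ik}^{-1}(f_{ik}).
$$

Communication links are directed and join active controllers. A working link $k\to i$ can deliver $\omega_k$. Hence the set of nodes *observed* by $i$ is

$$
O_i=\{i\}\cup\{k: i\text{ meters line }(i,k)\}\cup\{k:\text{link }k\to i\text{ works}\}.
$$

Links, meters and controllers may fail, permanently, at arbitrary times. Each controller knows which of its own inputs have failed. The sets $\mathcal A$ and $O_i$ refer to the final configuration, and time $0$ is any time after the last failure.

A *control scheme* gives each controller's output and outgoing messages as deterministic causal functions of its measurements and incoming messages. We require only that the closed loop have a unique solution on $[0,\infty)$ for each load. A scheme may be nonlinear, discontinuous and time-varying, and it may depend on the whole model and on the failure pattern.

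## III. Distributed Control and the Witness Graph

Up to gains, the consensus-based control of [2], [3], [6] is

$$
\dot\lambda_i=-\omega_i-\sum_{k\to i}(\lambda_i-\lambda_k),\qquad u_i=g_i(\lambda_i).
$$

If the communication network splits, its parts can settle at different prices. The remedy in [1] requires two controllers that know each other's frequency. We show that knowing the frequency of any one common node is enough.

**Definition.** A node in $O_i\cap O_j$ is a *witness* for controllers $i$ and $j$. The *witness graph* $\mathcal W$ has vertex set $\mathcal A$, and two controllers are adjacent if they have a witness.

**Theorem 1.** *Assume (A1)–(A3), and fix any initial state of the grid. The following statements are equivalent.*

*(a) The witness graph is connected.*

*(b) Under some control scheme, $\omega\to0$ and $u\to u^*$ exponentially fast whenever $p(t)\to p^*$ exponentially fast.*

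*(c) Under some control scheme, $u\to u^*$ whenever $p(t)\to p^*$, and $\int_0^\infty|\omega|\,dt<\infty$ whenever $p$ is constant.*

Thus a failure pattern either permits exponential convergence, or prevents every scheme that is optimal for all convergent loads from guaranteeing even an integrable frequency error.

For example, take a path with metered controllers at its two ends only, and no communication. With one node between the ends, (b) holds. With two nodes between them, (b) and (c) fail.

Theorem 1 is proved in Section V-A.

## IV. Decentralized Control through Shared Registers

We attach to each node $k$ a number $\mu_k$, called its *register*, which is computed from $\omega_k$ alone. Every controller that observes $k$ can therefore hold an exact copy. A controller raises or lowers the register by adding one of two tones to its power. The amplitude is the difference between its own price and the register, so the tones vanish as the prices agree.

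### A. The Control Scheme

The scheme has one tuning parameter $\rho\in(0,1)$. Set

$$
\nu=\rho^2,\qquad\sigma=\rho^4,\qquad\epsilon=\rho^6 .
$$

These are the tone spacing, the filter bandwidth and the adaptation gain.

For each pair $(i,k)$ such that $i$ observes $k$ *before any failure*, reserve two tones, labeled $ik+$ and $ik-$. Identify the labels with the integers $a=1,\dots,m$, where $m\le2n^2$. Tone $a$ comes from a free-running oscillator whose absolutely continuous phase $\psi_a$ satisfies

$$
|\dot\psi_a(t)-a\nu|\le\sigma/2 . \tag{3}
$$

The initial phases are arbitrary, and the phase errors may grow without bound.

**Registers.** Let $\mathbf i=\sqrt{-1}$ and $s_a=-\sigma+\mathbf i a\nu$. The register of node $k$ has a complex band-pass filter for each tone $a=ik\pm$ reserved for it:

$$
\dot y_a=s_ay_a+\frac{\sigma}{s_a}\dot\omega_k,\qquad \dot\mu_k=\epsilon\sum_i\big(|y_{ik+}|-|y_{ik-}|\big). \tag{4}
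$$

The sum runs over all reserved pairs, including those that have failed. The frequency need not be differentiated, because $\zeta_a=y_a-\sigma\omega_k/s_a$ satisfies

$$
\dot\zeta_a=s_a\zeta_a+\sigma\omega_k . \tag{5}
$$

Each controller runs a copy of (4) for its own node and for each metered neighbor. A working link $k\to i$ carries $\mu_k$.

All copies of a register start from the same values of $(y_a,\mu_k)$, for example zero at commissioning. They then agree at all later times, whatever the loads and failures. This remains true if the frequency readings have constant offsets, since only $\dot\omega_k$ enters (4).

**Prices and power.** Write $v^\pm=\max(\pm v,0)$. Controller $i$ runs

$$
\dot\lambda_i=\epsilon\Big[\sum_{k\in O_i}(\mu_k-\lambda_i)-\rho\,\omega_i\Big], \tag{6}
$$

$$
u_i=g_i(\lambda_i)+\sum_{k\in O_i}\Big[(\lambda_i-\mu_k)^+\cos\psi_{ik+}+(\lambda_i-\mu_k)^-\cos\psi_{ik-}\Big]. \tag{7}
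$$

When controller $i$ stops observing $k$, it drops $k$ from these two sums. No other controller has to be told.

### B. Optimality and Stability

Let $U(\theta)=\sum_{\text{lines }(j,l)}\int_0^{\theta_j-\theta_l}h_{jl}(\eta)\,d\eta$. By (A1), $U$ is strongly convex on the subspace $\mathbf 1^\perp$. Hence a unique $\theta^*\in\mathbf 1^\perp$ satisfies $\nabla U(\theta^*)=p^*+u^*$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\phi=\Pi(\theta-\theta^*)$ and $x=(\phi,\omega)$. Let $\xi$ collect the errors $\lambda_i-\lambda^*$ for $i\in\mathcal A$ and $\mu_k-\lambda^*$ for $k\in\bigcup_iO_i$. Let $y$ collect the filter states of these registers. The full error is $X=(x,\xi,y)$.

We allow two imperfections. In (6), controller $i$ may read $\omega_i+b_i$, with a constant bias $b_i$. In (6) and (7), it may use $\mu_k+\Delta_{ik}(t)$ in place of $\mu_k$, with $\Delta$ measurable and locally bounded. In the nominal case, $b=0$ and $\Delta=0$.

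**Theorem 2.** *Assume (A1) and (A2), and let $\mathcal W$ be connected. There are positive constants $\rho_0,c,K$, depending only on $n$ and $\Gamma$, with the following property. Let $0<\rho\le\rho_0$ and $\beta=c\rho\epsilon$. For every $p^*$, every solution of (1), (3), (4), (6), (7) satisfies*

$$
|X(t)|\le\frac K\rho\Big[e^{-\beta t}|X(0)|+\sup_{0\le\tau\le t}e^{-\beta(t-\tau)}\big(|p(\tau)-p^*|+|\Delta(\tau)|\big)+|b|\Big] \tag{8}
$$

*and $|u(t)-u^*|\le K(|X(t)|+|\Delta(t)|)$.*

*Proof.* See Appendix B. ∎

The constants do not depend on the failure pattern, so one tuning serves all patterns that satisfy the hypotheses. The tones interfere with one another and with the transients of the grid. The proof shows that the resulting errors are small multiples of the distance to the optimum, so they leave no steady-state offset.

### C. Sinusoidal Power Flows

Suppose $f_{jl}=B_{jl}\sin(\theta_j-\theta_l)$, and fix $\gamma\in(0,\pi/2)$. Define $h_{jl}(\eta)=B_{jl}\sin\eta$ on $[-\gamma,\gamma]$, and continue it affinely with slope $B_{jl}\cos\gamma$. This model satisfies (A1) for a suitable $\Gamma$.

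Any trajectory of the sinusoidal model whose line angles stay in $[-\gamma,\gamma]$ is also a trajectory of this model, and so it obeys (8). If the optimal line angles lie in $(-\gamma,\gamma)$, then (8) itself keeps the angles in this range whenever $X(0)$, $p-p^*$, $\Delta$ and $b$ are small enough.

## V. Control under Link, Meter and Controller Failures

### A. Disconnected Witness Graph

Fix $p^\circ$ with $\sum_jp^\circ_j=0$. For $\lambda\in\Lambda$, the constant load $p^\lambda=p^\circ-g(\lambda)$ has optimal dispatch $g(\lambda)$. We show that a scheme which handles these loads is defeated by an arbitrarily small perturbation of one of them.

**Theorem 3.** *Assume (A2) and (A3), let the $h_{jl}$ be Lipschitz, and let $\mathcal W$ be disconnected. Fix a control scheme and an initial state. Suppose that for every $\lambda\in\Lambda$, the load $p^\lambda$ gives $u\to g(\lambda)$ and $\int_0^\infty|\omega|\,dt<\infty$.*

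*Then for every $\delta>0$ there are $\lambda\in\Lambda$ and a continuous convergent load, with $\sup_t|p(t)-p^\lambda|<\delta$, under which $u$ converges to a dispatch that is not optimal. If $\omega$ decays exponentially under each $p^\lambda$, this load converges exponentially.*

*Proof.* Let $(\theta^\lambda,u^\lambda)$ be the solution under $p^\lambda$. Since its frequency is integrable, $\theta^\lambda$ has a limit at infinity. The pairs $(\lambda,\theta^\lambda)$ thus form an uncountable subset of the separable space $\mathbb R\times C([0,\infty],\mathbb R^n)$. Consequently, for every $\eta>0$ there are $\lambda\ne\lambda'$ in $\Lambda$ with

$$
|\lambda-\lambda'|+\sup_t|\theta^\lambda(t)-\theta^{\lambda'}(t)|<\eta. \tag{9}
$$

This step uses no continuity of the scheme.

Let $S$ be a component of $\mathcal W$, let $S'=\mathcal A\setminus S$, and let $Y=\bigcup_{i\in S}O_i$. Then $O_i\cap Y=\emptyset$ for every $i\in S'$. No link joins $S$ and $S'$ in either direction, since its sender would be a witness.

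Put $\ell_j=\lambda$ for $j\in Y$ and $\ell_j=\lambda'$ otherwise. Define $\theta_j=\theta_j^{\ell_j}$, $u_j=u_j^{\ell_j}$, and

$$
p_j(t)=p_j^{\ell_j}+\sum_{l\sim j}\Big[h_{jl}\big(\theta_j-\theta_l\big)-h_{jl}\big(\theta_j-\theta_l^{\ell_j}\big)\Big].
$$

Substitution shows that $(\theta,u,p)$ satisfies (1), with the given initial state.

Let the controllers in $S$ exchange the messages they exchange under $p^\lambda$, and those in $S'$ the messages they exchange under $p^{\lambda'}$. The measurements of controller $i$ depend only on the phases in $O_i$. Each controller therefore has the same inputs and outputs as in one of the two original solutions. Hence $(\theta,u)$ is the closed-loop solution under the load $p$.

By (9) and the Lipschitz bounds on $g$ and $h_{jl}$, we have $\sup_t|p(t)-p^\lambda|<\delta$ for small $\eta$. The load converges because $\theta^\lambda$ and $\theta^{\lambda'}$ converge, and it does so exponentially if they do.

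Finally, $u_i\to g_i(\lambda)$ on $S$ and $u_i\to g_i(\lambda')$ on $S'$. If this limit were $g(\lambda^*)$ for some price $\lambda^*$, then monotonicity and (A3) would give both $\lambda^*=\lambda$ and $\lambda^*=\lambda'$. So the limit is not optimal. ∎

Since only the Lipschitz property of the flows is used, Theorem 3 also covers sinusoidal flows.

*Proof of Theorem 1.* If (a) holds, apply Theorem 2 with $b=0$ and $\Delta=0$. The right side of (8) tends to zero when $p\to p^*$, and it does so exponentially when $p$ converges exponentially. This gives (b) and (c).

Conversely, a scheme as in (b) or (c) satisfies the hypothesis of Theorem 3 on constant loads. If $\mathcal W$ were disconnected, that theorem would give a load in the relevant class on which the scheme fails. ∎

### B. Tolerable Failure Patterns

Call a configuration *tolerable* if the equivalent statements of Theorem 1 hold. Call it *fully metered* if every active controller meters all of its incident lines.

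**Corollary 1.** *Assume (A1)–(A3) for the surviving controllers.*

1. *If every node is active and each line of some spanning tree is metered at one end, then every set of communication link failures is tolerable.*
2. *A fully metered configuration without communication is tolerable if and only if any two active nodes are joined by a sequence of active nodes in which consecutive ones are at most two lines apart.*
3. *If the grid is $\kappa$-vertex-connected, every fully metered configuration with at most $2\kappa-1$ inactive nodes is tolerable, whichever links have failed. For every $\kappa\ge1$, this can fail with $2\kappa$ inactive nodes.*
4. *A configuration without meters is tolerable if and only if its communication graph is connected when the directions are ignored.*

*Proof.* For (1), if $i$ meters line $(i,k)$, then $k\in O_i\cap O_k$. So $\mathcal W$ contains the spanning tree.

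For (2), $O_i$ is the closed neighborhood of $i$ in the grid. Two such neighborhoods meet exactly when their centers are at distance at most two.

For (3), suppose $\mathcal W$ is disconnected. Then $\mathcal A$ splits into nonempty sets $S,S'$ whose closed neighborhoods $N[S],N[S']$ are disjoint. The sets $N[S]\setminus S$ and $N[S']\setminus S'$ are disjoint and consist of inactive nodes. Each separates $S$ from $S'$, so each has at least $\kappa$ elements.

For sharpness, take a clique of $2\kappa$ inactive nodes and divide it into two halves. Join one active node to all of the first half and another to all of the second. This grid is $\kappa$-connected, and without communication the two controllers have no witness.

For (4), the endpoints of a link are adjacent in $\mathcal W$. Conversely, two controllers adjacent in $\mathcal W$ either share a link or receive from a common sender. ∎

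Part (1) replaces the single failure of [1] by any number of failures. Part (4) shows that, in this model, the requirement of [6] that one controller reach all the others can be dropped. The grid carries information against the direction of a link.

## VI. Control with Discrete-Time Communication

In practice, a link delivers samples, possibly late. Suppose that a controller $i$ which obtains $\mu_k$ over a link uses $\mu_k(t-\tau_{ik}(t))$. The age $\tau_{ik}$ is measurable and satisfies $0\le\tau_{ik}(t)\le\min(t,T_c)$. This covers asynchronous sampling, bounded delays and bounded runs of lost messages.

**Corollary 2.** *Under the assumptions of Theorem 2, and after adjusting $\rho_0$ and $K$, estimate (8) holds without the term $\Delta$, with the same rate $\beta$, whenever $T_c\le\rho^{-4}$.*

*Proof.* Take $\Delta_{ik}(t)=\mu_k(t-\tau_{ik}(t))-\mu_k(t)$ for these pairs, and zero for the others. In the notation of Appendix B, (12) and (20) give

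$$
\|\Delta\|\le KT_ce^{\beta T_c}\|\dot\xi\|\le K\epsilon T_cE\le K\rho^2E\le K\rho R .
$$

For small $\rho$ this is at most $R/2$. Therefore $R\le2(|X(0)|+\|p-p^*\|+\|b\|)$, and (20) gives the claim. ∎

## VII. Conclusion

For lossless grids satisfying (A1)–(A3), with exact measurements and permanent failures, exponentially fast optimal frequency control is possible exactly when the witness graph is connected. One scheme attains this for all such failure patterns.

The result has several limitations. The gains in the proof are conservative, and we have not optimized the rate. Copies of a register must have the same coefficients and initial values. Estimate (8) bounds the effect of a mismatch, but persistent meter noise may make the mismatch grow. Capacity limits hold for the set points $g_i(\lambda_i)$ and in the limit, while the tones may exceed them during a transient. Line losses and line flow limits are not treated.

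## Appendix A. Stability of the Grid and of Averaging

In both appendices, $K$ denotes a positive constant that depends only on $n$ and $\Gamma$ and may change from line to line. In particular, it does not depend on $\rho$. The two lemmas below use standard arguments (compare [5] and [14]). We prove them in the form needed.

**Lemma 1.** *Let $v=p+u-p^*-u^*$. There is $\alpha>0$, depending only on $n$ and $\Gamma$, such that solutions of (1) satisfy*

$$
|x(t)|\le Ke^{-\alpha t}|x(0)|+K\int_0^te^{-\alpha(t-\tau)}|v(\tau)|\,d\tau .
$$

*Proof.* Let $M$ and $D$ be the diagonal matrices of inertia and droop, and put $P=\nabla U(\theta)-\nabla U(\theta^*)$. Then $\dot\phi=\Pi\omega$ and $M\dot\omega=-D\omega-P+v$.

The Hessian of $U$ is the Laplacian of a connected graph with weights in $[1/\Gamma,\Gamma]$. So both $\phi^TP$ and

$$
\tilde U=U(\theta)-U(\theta^*)-\nabla U(\theta^*)^T\phi
$$

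lie between $|\phi|^2/K$ and $K|\phi|^2$. For $V=\frac12\omega^TM\omega+\tilde U+c_1\phi^TM\omega$, we have

$$
\dot V=-\omega^TD\omega-c_1\phi^TP+c_1\omega^T\Pi M\omega-c_1\phi^TD\omega+(\omega+c_1\phi)^Tv .
$$

Use $c_1|\phi^TD\omega|\le\frac12\omega^TD\omega+\frac12c_1^2\phi^TD\phi$, and fix $c_1>0$ small. Then $|x|^2/K\le V\le K|x|^2$ and $\dot V\le-2\alpha V+K\sqrt V\,|v|$ for some $\alpha>0$. The comparison lemma applied to $\sqrt V$ gives the result. ∎

Write $\operatorname{osc}v=\max_rv_r-\min_rv_r$. This is a seminorm.

**Lemma 2.** *Take a connected graph with at most $2n$ vertices. Let $L(t)$ be a Laplacian, with zero row sums, that gives both directions of every edge measurable weights in $[1/K_0,K_0]$. Let $Q(t)$ be measurable and diagonal, with entries in $[0,K_0]$, and let one fixed entry be at least $1/K_0$ at all times. For $0\le\rho\le1$, let $\Phi_\rho$ be the transition matrix of $\dot v=-(L+\rho Q)v$. Then, for $t\ge\tau$,*

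$$
\operatorname{osc}\big(\Phi_0(t,\tau)v\big)\le K_1e^{-c_0(t-\tau)}\operatorname{osc}v,\qquad|\Phi_\rho(t,\tau)|_\infty\le K_1e^{-c_0\rho(t-\tau)},
$$

*where $K_1,c_0>0$ depend only on $n$ and $K_0$.*

*Proof.* Let $H$ be the adjacency matrix, and let $K_2=2nK_0$. Entrywise, $K_2I-L-\rho Q\ge H/K_0$. The Peano–Baker series therefore gives, entrywise,

$$
\Phi_\rho(t,\tau)\ge e^{-K_2(t-\tau)}e^{(t-\tau)H/K_0}\ge0 .
$$

By connectivity, there is $c_2>0$ such that all entries of $\Phi_\rho(t,\tau)$ are at least $c_2$ when $1\le t-\tau\le2$.

The matrix $\Phi_0$ is row stochastic. It never increases $\operatorname{osc}$, and over a unit interval it multiplies $\operatorname{osc}$ by at most $1-c_2$. This proves the first bound.

For the second, $L\mathbf 1=0$ gives

$$
\Phi_\rho(t,\tau)\mathbf 1=\mathbf 1-\rho\int_\tau^t\Phi_\rho(t,r)Q(r)\mathbf 1\,dr .
$$

So the row sums are always at most $1$, and they are at most $1-\rho c_2/K_0$ when $t-\tau=2$. Iterating over intervals of length two proves the bound. ∎

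## Appendix B. Stability of the Closed Loop

We prove Theorem 2. With the filters written as in (5), the closed loop is globally Lipschitz in its state. Solutions therefore exist, are unique, and are bounded on finite intervals.

Fix $T>0$, and let $\|q\|$ be the essential supremum of $e^{\beta t}|q(t)|$ over $[0,T]$. If $\kappa\ge2\beta$, then

$$
\Big\|\int_0^te^{-\kappa(t-\tau)}|q(\tau)|\,d\tau\Big\|\le\frac2\kappa\|q\|. \tag{10}
$$

Lemma 2 will be applied with a constant $K_0$ that depends only on $n$ and $\Gamma$. Take $c=\frac12\min(1,\alpha,c_0)$. Then $2\beta\le\min(\alpha,\sigma,c_0\rho\epsilon)$, so (10) applies to every convolution below. Put

$$
R=|X(0)|+\|p-p^*\|+\|\Delta\|+\|b\|,\qquad E=\|\xi\|+R .
$$

Our goal is to show that $E\le KR/\rho$.

### A. Preliminary Bounds

Define the linear filter

$$
(F_aq)(t)=\sigma\int_0^te^{s_a(t-\tau)}q(\tau)\,d\tau .
$$

By (10), $\|F_aq\|\le2\|q\|$. For a tone $a$ of register $k$, equation (5) gives

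$$
y_a=F_a\omega_k+e^{s_at}\zeta_a(0)+\frac{\sigma}{s_a}\omega_k, \tag{11}
$$

where $|\sigma/s_a|\le\rho^2$ and $|\zeta_a(0)|\le KR$.

Equation (7) gives $|u-u^*|\le K(|\xi|+|\Delta|)$, which is the last assertion of the theorem. Lemma 1, then (11), and then (4) and (6) yield

$$
\|x\|\le KE,\qquad\|y\|\le KE,\qquad\|\dot\xi\|\le K\epsilon E. \tag{12}
$$

Let $d_{ik\pm}=(\lambda_i-\mu_k)^\pm$ if $i\in\mathcal A$ and $k\in O_i$. For all other tones, put $d_a=0$ and $\psi_a=a\nu t$. Also let

$$
d_0=\sum_{i\in\mathcal A}g_i(\lambda_i)-G(\lambda^*).
$$

Each $d_a$ is a Lipschitz function of $\xi$ that vanishes at $\xi=0$. Hence

$$
\|d_a\|\le KE,\qquad\|\dot d_a\|\le K\epsilon E,\qquad 0\le a\le m. \tag{13}
$$

Let $\bar D=\sum_jD_j$ and

$$
z_k=\sum_jD_j(\phi_k-\phi_j)-\sum_jM_j\omega_j .
$$

The flows cancel when (1) is summed over all nodes, so $\bar D\omega_k=\sum_j(p_j+u_j)+\dot z_k$. Substituting (7), we obtain for every node $k$

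$$
\bar D\omega_k=d_0+\sum_{a=1}^md_a\cos\psi_a+\dot z_k+r_0,\qquad\|z_k\|\le KE,\quad\|r_0\|\le KR. \tag{14}
$$

Here $r_0$ contains $\sum_j(p_j-p_j^*)$ and the effect of $\Delta$ on (7). This identity is exact for nonlinear flows.

### B. Response of the Registers

Fix a tone $a$ of register $k$. We apply $F_a$ to each term of (14), writing the cosines as sums of complex exponentials. Integration by parts gives

$$
F_a\dot q=\sigma q-\sigma e^{s_at}q(0)+s_aF_aq. \tag{15}
$$

*Grid transients and load.* Since $|s_a|\le K\nu$, (15) gives $\|F_a\dot z_k\|\le K\nu E=K\rho^2E$. Also, $\|F_ar_0\|\le KR$.

*Terms at other frequencies.* Let $q=d_0$ with $N=0$, or let $q=d_{a'}e^{\pm\mathbf i\psi_{a'}}$ with $N=\pm a'$. Suppose $N\ne a$. By (3) and (13),

$$
\dot q=\mathbf iN\nu q+r,\qquad\|r\|\le K\sigma E .
$$

Substitution in (15) gives

$$
(\mathbf iN\nu-s_a)F_aq=\sigma q-\sigma e^{s_at}q(0)-F_ar .
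$$

Since $|\mathbf iN\nu-s_a|\ge\nu$, we get $\|F_aq\|\le K(\sigma/\nu)E=K\rho^2E$.

*The matching tone.* The remaining term is $q=d_ae^{\mathbf i\psi_a}$. Define $\chi_a$ by

$$
\dot\chi_a=s_a\chi_a+\sigma e^{\mathbf i\psi_a},\qquad\chi_a(0)=e^{\mathbf i\psi_a(0)} .
$$

The difference $\eta=\chi_a-e^{\mathbf i\psi_a}$ satisfies $\eta(0)=0$ and

$$
\dot\eta=s_a\eta+\mathbf i(a\nu-\dot\psi_a)e^{\mathbf i\psi_a}.
$$

By (3), $|\eta|\le\frac12$, and so $\frac12\le|\chi_a|\le\frac32$. Variation of constants for the product $d_a\chi_a$ gives

$$
d_a\chi_a=e^{s_at}d_a(0)\chi_a(0)+F_aq+\sigma^{-1}F_a(\dot d_a\chi_a).
$$

Since $\epsilon/\sigma=\rho^2$, (13) gives $\|F_aq-d_a\chi_a\|\le K(\rho^2E+R)$.

Combining the three cases with (11), we obtain

$$
\Big\|y_a-\frac{d_a\chi_a}{2\bar D}\Big\|\le K(\rho^2E+R).
$$

Now take moduli. The amplitudes $d_{ik+}$ and $d_{ik-}$ are nonnegative, and at most one of them is nonzero at any time. Hence (4) becomes

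$$
\dot\mu_k=\epsilon\sum_{i\in\mathcal A:\,k\in O_i}w_{ik}(t)(\lambda_i-\mu_k)+\epsilon e_k,\qquad\|e_k\|\le K(\rho^2E+R). \tag{16}
$$

Here $w_{ik}=|\chi_{ik+}|/(2\bar D)$ when $\lambda_i\ge\mu_k$, and $w_{ik}=|\chi_{ik-}|/(2\bar D)$ otherwise. In both cases, $w_{ik}\in[1/(4\bar D),3/(4\bar D)]$.

### C. Agreement of the Prices

Form a bipartite graph with one vertex for each price $\lambda_i$ and one for each observed register $\mu_k$. Join them when $k\in O_i$. This graph is connected because $\mathcal W$ is connected.

Let $L(t)$ be its Laplacian, with weights $1$ in the price rows and $w_{ik}(t)$ in the register rows. Equations (6) and (16) read

$$
\dot\xi=-\epsilon L(t)\xi+\epsilon r. \tag{17}
$$

The register components of $r$ are the $e_k$, and its price components are $\sum_{k\in O_i}\Delta_{ik}-\rho(\omega_i+b_i)$. By (12) and (16), $\|r\|\le K(\rho E+R)$.

Apply the first bound of Lemma 2 in the time scale $\epsilon t$. Variation of constants and (10) give

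$$
\|\operatorname{osc}\xi\|\le K(\rho E+R). \tag{18}
$$

### D. Convergence of the Common Price

By (A2), for each $i\in\mathcal A$ we can write

$$
G(\lambda_i)-G(\lambda^*)=\bar D\,Q_i(t)(\lambda_i-\lambda^*),
$$

with $Q_i$ measurable and $1/K\le Q_i\le K$. This quantity differs from $d_0$ by at most $K\operatorname{osc}\xi$. Also, $d_a\le\operatorname{osc}\xi$ for $a\ge1$. Therefore (14) and (18) give

$$
\omega_i=Q_i(t)(\lambda_i-\lambda^*)+\dot z_i/\bar D+e_i',\qquad\|e_i'\|\le K(\rho E+R). \tag{19}
$$

To remove $\dot z_i$, define $\hat\xi$ by adding $\epsilon\rho z_i/\bar D$ to each price component of $\xi$. Then

$$
\|\hat\xi-\xi\|\le K\epsilon\rho E,\qquad|\hat\xi(0)|\le KR .
$$

Let $Q(t)$ be diagonal, with entries $Q_i$ at the prices and $0$ at the registers. Substituting (19) in (17) gives

$$
\dot{\hat\xi}=-\epsilon\big(L(t)+\rho Q(t)\big)\hat\xi+\epsilon\hat r .
$$

The vector $\hat r$ is the sum of two terms. The first is $(L+\rho Q)(\hat\xi-\xi)$. The second has register components $e_k$ and price components $\sum_{k\in O_i}\Delta_{ik}-\rho(e_i'+b_i)$. By (16) and (19), $\|\hat r\|\le K(\rho^2E+R)$.

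The second bound of Lemma 2 and (10) now give $\|\hat\xi\|\le KR+K\|\hat r\|/\rho$. Hence

$$
E=\|\xi\|+R\le K\rho E+KR/\rho .
$$

Choose $\rho_0$ so that $K\rho_0\le\frac12$ for this $K$. Since $E$ is finite, the first term on the right can be absorbed. Together with (12), this yields

$$
E\le KR/\rho,\qquad\|X\|\le KR/\rho. \tag{20}
$$

Evaluate the second bound at $t=T$ and divide by $e^{\beta T}$. Since $\|b\|=e^{\beta T}|b|$ and $T$ is arbitrary, this is (8). ∎
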